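# Approximation Rates for Minimum Information Vines Without a Positivity Assumption

Claude

*Autonomous unpublished manuscript*

Vines allow a risk analyst to assemble a joint distribution from bivariate copulas. Bedford, Daneshkhah, and Wilson showed that finitely many basis functions suffice to approximate all the conditional copulas of a continuous, strictly positive copula density. This article works in total variation, removes both assumptions, and counts the basis functions. We consider copula densities in three or more variables whose Hölder norm of order $s$ is at most a fixed, sufficiently large constant. On every regular vine, the best worst-case error obtainable from a product basis of $k$ functions has exact order $k^{-s/(2s+2)}$. No basis of any kind improves on the order $k^{-s/(s+2)}$, and for $s\le 2$ we construct a basis that attains this order up to a logarithmic factor. If the densities share a fixed positive lower bound (at most $1/2$), the exact order is $k^{-s/2}$.

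**KEY WORDS:** Approximation rate; copula; information; total variation; vine

## 1. INTRODUCTION

The outcome of a risk assessment often depends on how uncertain quantities vary together. A vine⁽¹⁻³⁾ describes this dependence through bivariate conditional copulas. There are infinitely many of these, one for each value of the conditioning variables, and a usable model draws them all from a family with finitely many parameters. We ask how large that family has to be.

The closest earlier work is that of Bedford, Daneshkhah, and Wilson.⁽⁴⁾ Their Theorem 4 concerns a continuous, strictly positive copula density and a basis $h_1,h_2,\dots$ of the continuous functions on the square. It says that, for each tolerance, there is a $k$ such that the logarithms of all the conditional copula densities are uniformly approximated by combinations of $h_1,\dots,h_k$. Reweighting then gives minimum information copulas. The proof uses compactness and gives no bound on $k$. Its hypotheses exclude the nontrivial Gaussian, Student, Clayton, and Gumbel copulas, whose densities are unbounded.

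Related work has developed other bases,⁽⁵⁾ spline estimators of conditional copulas,⁽⁶⁾ and algorithms for minimum information checkerboard copulas.⁽⁷⁾ Barron and Sheu⁽⁸⁾ gave rates for exponential families approximating a single density with a smooth logarithm. Nagler and Czado⁽⁹⁾ obtained estimation rates for vines, and Gelissen and Yuan⁽¹⁰⁾ bounded the effect of parameter errors in total variation. These last two results concern simplified vines, whose conditional copulas are constant. Mroz *et al.*⁽¹¹⁾ showed that simplified copulas are nowhere dense in total variation. We know of no earlier result that determines the size of basis needed by a nonsimplified vine.

This article has two objectives. The first is to show that minimum information vines approximate *every* copula density in total variation, and to bound the error (Theorem 5). Uniform approximation is not available in this generality, and total variation controls the error in the probability of every event.

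The second and main objective is to find the best rates over Hölder classes (Theorem 6). For example, consider Lipschitz copula densities in at least three variables, with a sufficiently large norm bound. If they are uniformly bounded away from zero, accuracy $\epsilon$ requires on the order of $\epsilon^{-2}$ basis functions. Without such a bound, a product basis requires $\epsilon^{-4}$, while the best basis requires $\epsilon^{-3}$ up to logarithms. The loss occurs because a region of low conditional probability is compressed into a thin strip of the copula, and the basis must be ready for that strip wherever it falls.

## 2. VINE CONSTRUCTIONS AND THEIR APPROXIMATION ERROR

A regular vine on $n$ variables is a sequence of trees $T_1,\dots,T_{n-1}$. The nodes of $T_1$ are the variables. The nodes of $T_{l+1}$ are the edges of $T_l$, and two of them may be joined only if they share a node. Each edge $e$ has a label $(i,j\mid D)$, consisting of a conditioned pair and a conditioning set.

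We use the construction of Bedford and Cooke⁽²,³⁾ in recursive form. Start with uniform univariate densities, and attach a measurable family of positive copula densities $q_e(\cdot,\cdot\mid z)$ to each edge. The densities $g_{iD}$ and $g_{jD}$ built at the previous level have a common marginal $g_D$, with $g_\emptyset=1$. Writing $G$ for conditional distribution functions, put

$$
g_{ijD}(x,y,z)=q_e\big(G_{i|D}(x\mid z),G_{j|D}(y\mid z)\mid z\big)\,\frac{g_{iD}(x,z)\,g_{jD}(y,z)}{g_D(z)}. \tag{1}
$$

The last edge gives a copula density $g$, and every $g_{ijD}$ is a marginal of $g$.

Let $H$ be a finite-dimensional linear space of bounded Borel functions on $[0,1]^2$. Let $\mathcal M(H)$ be the set of copula densities

$$
q(u,v)=a(u)\,b(v)\exp h(u,v),\qquad h\in H, \tag{2}
$$

with $\ln a$ and $\ln b$ bounded. These are minimum information copulas. Indeed, write $I(c\mid q)=\int c\ln(c/q)$. If a copula density $c$ gives each function in $H$ the same expectation as $q$ does, then $I(c\mid 1)=I(c\mid q)+I(q\mid 1)$.

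Throughout, $\|\cdot\|$ is the $L^1$ norm and $\operatorname{dist}$ is the corresponding distance.

**DEFINITION 1.** *Fix a regular vine. For a copula density $f$, let $e(f,H)$ be the infimum of $\|f-g\|$ over all $g$ given by Equation (1) with every $q_e(\cdot,\cdot\mid z)$ in $\mathcal M(H)$. For a class $\mathcal F$, put*

$$
E_k(\mathcal F)=\inf_{\dim H\le k}\ \sup_{f\in\mathcal F}e(f,H).
$$

*Define $E_k^{\otimes}(\mathcal F)$ in the same way, using only product spaces $H=U\otimes V$, where $U$ and $V$ are spaces of univariate functions.*

We use two product spaces. The space $\mathcal S_m$ consists of the functions that are constant on the cells of the regular $m\times m$ grid. The space $\mathcal P_d$ consists of the polynomials of degree at most $d$ in each variable.

Write $s=r+\beta$, with $r\ge0$ an integer and $0<\beta\le1$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $r$ and the $\beta$-Hölder constants of those of order $r$. Let $\mathcal F^s$ be the class of copula densities on $[0,1]^n$ with $\|f\|_{C^s}\le L$, and let $\mathcal F^s_\delta$ be the subclass with $f\ge\delta$. For any integrable $f$, put

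$$
\omega(f,t)=\max_i\ \sup_{0<t'\le t}\ \int_{\{x_i\le 1-t'\}}|f(x+t'e_i)-f(x)|\,dx ,
$$

where $e_i$ is the $i$th unit vector. This quantity always tends to zero with $t$.

The letter $C$ denotes a constant that may change from line to line. It is absolute in the results of Section 3. Elsewhere it may depend on $n,s,L,\delta$, where these occur, and on nothing else.

## 3. BIVARIATE APPROXIMATION BY MINIMUM INFORMATION COPULAS

Let $A$ be a positive function on the square that is either continuous or constant on the cells of a finite grid. There are functions $a,b$ with bounded logarithms such that $a(u)b(v)A(u,v)$ is a copula density.⁽¹²,¹³⁾ Following Ref. 4, we call this the C-projection of $A$ and write $\mathsf C(A)$. The next bounds come from standard information identities of the kind developed by Csiszár.⁽¹⁴⁾

**Lemma 1.** *For every bounded copula density $q$:*

(a) $\|q-\mathsf C(A)\|^2\le 2\int q\ln(q/A)+2\ln\|A\|$;

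(b) $\|q-\mathsf C(A)\|\le\|\ln q-\ln A\|_\infty$.

*Proof.* See Appendix A. □

### 3.1. Product Bases

**THEOREM 1.** *For every bivariate copula density $c$ and every integer $m\ge2$,*

$$
\operatorname{dist}(c,\mathcal M(\mathcal S_m))\le4\,\omega(c,1/m).
$$

*If $d\ge Cm\ln m$, then also*

$$
\operatorname{dist}(c,\mathcal M(\mathcal P_d))\le C\big(\omega(c,1/m)+1/m\big).
$$

*Proof.* See Appendix A. □

### 3.2. A Basis for Unknown Partitions

We shall meet copulas that are simple on the rectangles of a partition that is not known in advance. Let $\mathcal Q_M$ be the set of functions of the following form. Each axis is divided into at most $M$ intervals of arbitrary positive lengths. On each resulting rectangle $I_a\times J_b$ the function equals

$$
\lambda_{ab}\exp(\alpha_{ab}\xi+\beta_{ab}\zeta),\qquad \lambda_{ab}\ge0,\quad|\alpha_{ab}|,|\beta_{ab}|\le1,
$$

where $\xi,\zeta\in[-1/2,1/2]$ are the affine coordinates on $I_a,J_b$.

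A regular grid fine enough to locate all the boundaries with total error $\epsilon$ has about $(M/\epsilon)^2$ cells. The next theorem saves a factor of $1/\epsilon$, up to logarithms.

**THEOREM 2.** *Let $\epsilon\le1/2$ be a power of $1/2$, and let $M\ge2$ be an integer with $\epsilon M^2\ge1$. There is a space $H$ with*

$$
\dim H\le C\epsilon^{-1}M^2(\ln M)^6
$$

*such that every bivariate copula density $c$ satisfies*

$$
\operatorname{dist}(c,\mathcal M(H))\le C\big(\operatorname{dist}(c,\mathcal Q_M)+\epsilon\big).
$$

*Proof.* See Appendix A. □

The basis functions are built from piecewise polynomials in random labels attached to dyadic rectangles. The labels are drawn once and serve for all $c$. The use of squared polynomials to isolate a few labels comes from the theory of cyclic polytopes.⁽¹⁵⁾ The treatment of crowded dyadic intervals is adapted from analyses of hashing with linear probing.⁽¹⁶⁾

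## 4. COPULA REGULARITY

In Equation (1), the conditional marginals come from earlier approximations and need not be smooth. We therefore need bounds on the copula of any function that is close in $L^1$ to a regular one. These bounds take the place of the compactness argument of Ref. 4.

In this section $\hat p$ is any nonnegative integrable function on the square whose marginals $\hat\mu,\hat\nu$ are positive almost everywhere. We write $w=\|\hat p\|$, and $\hat c$ for the copula density of $\hat p/w$.

**THEOREM 3.** *Let $P$ be a polynomial of degree at most $r$ in each variable on each cell of the regular $M\times M$ grid. Then, for $0<t\le1$,*

$$
w\,\omega(\hat c,t)\le4\|\hat p-P\|+C_r\,wMt,
$$

*where $C_r$ depends only on $r$.*

**THEOREM 4.** *Let $0<s\le2$, $p\ge0$, and $\|p\|_{C^s}\le L$. Then, for every integer $M\ge2$,*

$$
w\operatorname{dist}(\hat c,\mathcal Q_M)\le C\big(\|p-\hat p\|+M^{-s}\ln M\big).
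$$

Neither bound involves a lower bound on a density. When there is one, we have the following.

**Lemma 2.** *Let $p\ge\delta>0$ and $\|p\|_{C^s}\le L$. For $m\ge2$, take $H=\mathcal S_m$ if $s\le1$ and $H=\mathcal P_m$ if $s>1$. Then*

$$
w\operatorname{dist}(\hat c,\mathcal M(H))\le C\big(\|p-\hat p\|+wm^{-s}\big).
$$

*Proofs.* See Appendix A. □

### 4.1. Passing from Pairs to the Whole Vine

At each edge we first adjust the true density so that it has the marginals already constructed, and then approximate the copula of the adjusted density. The adjustment is the rounding procedure of Altschuler *et al.*⁽¹⁷⁾ Errors then pass linearly from one tree to the next.

**Lemma 3.** *Let $f$ be a copula density, let $\mathcal M$ be a nonempty set of positive bivariate copula densities, and let $K,\gamma\ge0$. Suppose that each edge $e=(i,j\mid D)$ has a measurable function $\gamma_e\ge0$ with $\int\gamma_e(z)\,dz\le\gamma$ and the following property. For almost every $z$, with $p=f_{ijD}(\cdot,\cdot,z)$, every $\hat p$ satisfies*

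$$
w\operatorname{dist}(\hat c,\mathcal M)\le K\|p-\hat p\|+\gamma_e(z)+\gamma w. \tag{3}
$$

*Then, for every $\gamma'>\gamma$, some vine density $g$ with all its pair copulas in $\mathcal M$ satisfies*

$$
\|f-g\|\le(4K+4)^{n-1}\gamma'.
$$

*Each conditional copula can be taken constant in $z$ on each of finitely many rectangular bins.*

*Proof.* See Appendix A. □

## 5. APPROXIMATING MULTIVARIATE DISTRIBUTIONS

### 5.1. Arbitrary Densities

**THEOREM 5.** *Let $f$ be any copula density on $[0,1]^n$, and fix any regular vine.*

(a) *If $h_1,h_2,\dots$ are continuous and span a dense subspace of $C([0,1]^2)$, then $e(f,\operatorname{span}(h_1,\dots,h_k))\to0$.*

(b) *For all integers $m\ge2$ and $M\ge1$,*

$$
e(f,\mathcal S_m)\le C\big(\omega(f,1/M)+M/m\big),
$$

*where $C$ depends only on $n$.*

*Proof.* (a) The proof of Theorem 1 shows that positive continuous copula densities are $L^1$-dense among all bivariate copula densities. By Lemma 1(b), so is the union $\mathcal M$ of the families $\mathcal M(\operatorname{span}(h_1,\dots,h_k))$. Apply Lemma 3 with $K=\gamma=0$. It uses finitely many members of $\mathcal M$, so one $k$ serves for all of them.

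(b) Let $P$ be the average of $p=f_{ijD}(\cdot,\cdot,z)$ over the cells of the $M\times M$ grid. Theorems 1 and 3 give

$$
w\operatorname{dist}(\hat c,\mathcal M(\mathcal S_m))\le16\|p-\hat p\|+16\|p-P\|+CwM/m. \tag{4}
$$

By inequality (A.1) in the appendix, $\int\|p-P\|\,dz\le4\omega(f_{ijD},1/M)\le4\omega(f,1/M)$. Lemma 3 completes the proof. □

### 5.2. The Number of Basis Functions

We now come to the main result. The symbol $\asymp$ means that the ratio of the two sides lies between $1/C$ and $C$.

**THEOREM 6.** *For each $s>0$ there is an $L_0(s)$ such that the following hold for all $n\ge3$, all regular vines on $n$ variables, all $L\ge L_0(s)$, and all $k\ge2$.*

(a) *For product bases,*

$$
E_k^{\otimes}(\mathcal F^s)\asymp k^{-s/(2s+2)}.
$$

*The spaces $\mathcal S_m$ attain this order. For $d\ge2$, the spaces $\mathcal P_d$ give error at most $C(d^{-1}\ln d)^{s/(s+1)}$, and so attain it up to a logarithmic factor.*

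(b) *For arbitrary bases,*

$$
E_k(\mathcal F^s)\ge C^{-1}k^{-s/(s+2)}.
$$

*If $s\le2$, then also*

$$
E_k(\mathcal F^s)\le Ck^{-s/(s+2)}(\ln k)^4.
$$

(c) *For fixed $0<\delta\le1/2$,*

$$
E_k(\mathcal F^s_\delta)\asymp E_k^\otimes(\mathcal F^s_\delta)\asymp k^{-s/2}.
$$

*Proof of the upper bounds.* Errors never exceed 2, so we may assume that $k$ and $d$ are large. Every slice $p=f_{ijD}(\cdot,\cdot,z)$ has $\|p\|_{C^s}\le L$, and $p\ge\delta$ if $f\ge\delta$.

For (a), let $P$ be a Taylor polynomial of $p$ of degree $r$ on each cell of the $M\times M$ grid. Then $\|p-P\|\le CM^{-s}$, and inequality (4) again follows from Theorems 1 and 3. Lemma 3 gives

$$
e(f,\mathcal S_m)\le C(M^{-s}+M/m).
$$

Take $m=\lfloor\sqrt k\rfloor$ and $M=\lceil m^{1/(s+1)}\rceil$. For $\mathcal P_d$, use the second part of Theorem 1 with $m\asymp d/\ln d$.

For (b), choose a power $\epsilon$ of $1/2$ in $[M^{-s},2M^{-s})$. Since $s\le2$, we have $\epsilon M^2\ge1$. Theorems 2 and 4 and Lemma 3 give error at most $CM^{-s}\ln M$ with a space of dimension at most $CM^{s+2}(\ln M)^6$. Take $M$ to be the integer part of a small multiple of $(k/(\ln k)^6)^{1/(s+2)}$. The resulting power of $\ln k$ is $1+6s/(s+2)\le4$.

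For (c), combine Lemmas 2 and 3 with $m=\lfloor\sqrt k\rfloor-1$. □

### 5.3. Example: Dependence Inside a Region of Low Probability

One family of examples gives all three lower bounds. Let $M,T$ be positive integers, and let $0<\rho\le1/2$ satisfy $\rho M^s\le T$. Fix smooth probability densities $b_1,b_2\le4$ supported in $(0,1/3)$ and $(2/3,1)$, respectively. Put

$$
\mu_t(x)=\frac{1+t\,b_1(x)+(T-1-t)\,b_2(x)}{T},\qquad t=0,\dots,T-1.
$$

This density equals $1/T$ on $[1/3,2/3]$. Its distribution function maps that interval onto the middle third of the window $[t/T,(t+1)/T]$.

Fix a smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$, $\int\varphi=0$, and $\varphi=1$ on $[1/8,3/8]$. For an $M\times M$ matrix $\sigma$ of signs, put

$$
S_\sigma(x,y)=\sum_{i,j=0}^{M-1}\sigma_{ij}\,\varphi(3Mx-M-i)\,\varphi(My-j),
$$

$$
p_{t,\sigma}(x,y)=\mu_t(x)\big(1+\rho S_\sigma(x,y)\big)=\mu_t(x)+\frac{\rho}{T}S_\sigma(x,y).
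$$

Then $p_{t,\sigma}$ has marginals $\mu_t$ and $1$, and $1/(2T)\le p_{t,\sigma}\le4$.

Choose an edge of the second tree, with conditioned variables $x,y$ and conditioning variable $z$. Fix a smooth $\chi:[0,1]\to[-1/6,1]$ with integral zero and with $\chi=1$ on $[0,1/10]$. Define

$$
f_{t,\sigma}=1+\chi(z)\big(p_{t,\sigma}(x,y)-1\big),
$$

constant in any other variables. This is a smooth copula density with $f_{t,\sigma}\ge1/(2T)$. The bumps have disjoint supports, so $\|S_\sigma\|_{C^s}$ is at most a constant times $M^s$. Since $\rho M^s\le T$, we get $\|f_{t,\sigma}\|_{C^s}\le L_0(s)$ for a constant $L_0(s)$.

**Lemma 4.** *Let $M\ge1280$. Suppose that $\dim H\le TM^2/20$, or that $H=U\otimes V$ with $\dim U\le TM/320$. Then $e(f_{t,\sigma},H)\ge10^{-7}\rho/T$ for some $t$ and $\sigma$.*

*Proof.* See Appendix A. □

The proof counts sign patterns, a familiar method for lower bounds in approximation theory.⁽¹⁸,¹⁹⁾ Here it must also allow for the free factors in Equation (2), and for conditional marginals that depend on $\sigma$.

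*Proof of the lower bounds in Theorem 6.* In each case, let $M\ge1280$ be the least integer satisfying the stated inequality, and apply Lemma 4.

For (a), we may assume $\dim U\le\sqrt k$, interchanging $x$ and $y$ in the example if necessary. Take $M^{s+1}\ge320\sqrt k$, $T=\lceil M^s\rceil$, and $\rho=1/2$. For (b), take $M^{s+2}\ge20k$, with the same formulas for $T$ and $\rho$. For (c), take $M^2\ge20k$, $T=1$, and $\rho=M^{-s}/2$. In all three cases $\rho/T\ge M^{-s}/4$. □

### 5.4. Discussion

#### 5.4.1. Choice of Basis

Every density in Section 5.3 satisfies the hypotheses of Ref. 4. The slower rates therefore already occur under those hypotheses when the densities have no common positive lower bound.

Product bases are suboptimal on $\mathcal F^s$ for every $s>0$. For $s\le2$ this follows by comparing parts (a) and (b) of Theorem 6. For $s>2$, the case $s=2$ gives $E_k(\mathcal F^s)\le Ck^{-1/2}(\ln k)^4$, whereas $s/(2s+2)<1/2$. We have not determined the best exponent for arbitrary bases when $s>2$. It lies between $1/2$ and $s/(s+2)$.

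#### 5.4.2. Scope of the Bounds

As in Ref. 4, $k$ counts basis functions. The number of bins is finite, but we have not bounded it. The exponents depend neither on $n$ nor on the vine, although our upper constants grow exponentially with $n$. Finally, the theorems concern the best member of the model. They do not assert that matching the moments of the true conditional copulas, edge by edge, attains the same rates.

## 6. CONCLUSION

Minimum information vines approximate every copula density in total variation, on every regular vine. For Hölder classes with a sufficiently large norm bound in three or more variables, we have found the exact rate for product bases, and the exact rate for arbitrary bases under a common positive lower bound. Without that bound, we have found the rate for arbitrary bases up to logarithms when $s\le2$. Dependence inside regions of low conditional probability accounts for the differences between these rates.

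## APPENDIX A

Averaging an integrable function $f$ over $m$ equal intervals in one coordinate gives a function $\bar f$ with

$$
\|f-\bar f\|\le2m\int_0^{1/m}\omega(f,t)\,dt\le2\omega(f,1/m). \tag{A.1}
$$

Averaging is an $L^1$ contraction, so doing this in two coordinates costs at most $4\omega(f,1/m)$. We also use the elementary inequality

$$
\|a\|\,\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le2\|a-b\|, \tag{A.2}
$$

which holds in any normed space with the convention $0/\|0\|=0$.

### Proof of Lemma 1

Put $c=\mathsf C(A)$. The function $\ln(c/A)$ is a sum of bounded univariate functions, so it has the same integral against $q$ as against $c$. By Jensen's inequality that integral is at least $-\ln\|A\|$. Hence

$$
I(q\mid c)\le\int q\ln(q/A)+\ln\|A\|,
$$

and (a) follows from Pinsker's inequality $\|q-c\|^2\le2I(q\mid c)$. If the right side of (b) is finite, the same cancellation gives

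$$
\|q-c\|^2\le I(q\mid c)+I(c\mid q)=\int(q-c)\ln(q/A)\le\|q-c\|\,\|\ln(q/A)\|_\infty. \qquad\square
$$

### Proof of Theorem 1

Write $\omega=\omega(c,1/m)$, and let $c_m$ be the average of $c$ over the grid cells. It is a copula density with $c_m\le m$ and $\|c-c_m\|\le4\omega$. For $0<\theta<1$, the density $(1-\theta)c_m+\theta$ belongs to $\mathcal M(\mathcal S_m)$. Letting $\theta\to0$ proves the first bound.

Extend $c_m$ to be even and 2-periodic in each variable. The $L^1$ norms of the differences between its $m$ consecutive rows sum to at most $m\omega$, and the same holds for columns. Reflection introduces no further jumps at the boundary. A shift by $t$ in either variable therefore changes $c_m$ by at most $C|t|m\omega$ in $L^1$ over a period.

Convolve in each variable with the probability density $K(t)=m/(\pi\cosh mt)$, and call the result $\tilde c$. Since $\int|t|K(t)\,dt\le C/m$, we have $\|c_m-\tilde c\|\le C\omega$. The function $\tilde c$ is even and periodic, so its marginals on the unit square are averages over a period and equal 1. Thus $c^*=(1-1/m)\tilde c+1/m$ is a positive continuous copula density, and

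$$
\|c-c^*\|\le C(\omega+1/m).
$$

For complex $t$ with $|\operatorname{Im}t|\le1/(2m)$, we have $|\arg K(t)|\le1/2$ and $|K(t)|\le K(\operatorname{Re}t)/\cos(1/2)$. So $c^*$ extends analytically to the product of two such strips, with $\operatorname{Re}c^*\ge1/m$ and $|c^*|\le2m$. Its logarithm is analytic and bounded by $C\ln m$ there.

Each strip contains the Bernstein ellipse of $[0,1]$ with parameter $1+1/m$. Cauchy's estimate bounds the $(i,j)$ Chebyshev coefficient of $\ln c^*$ by $C(\ln m)(1+1/m)^{-i-j}$. Truncation gives $h\in\mathcal P_d$ with

$$
\|\ln c^*-h\|_\infty\le Cm^2(\ln m)(1+1/m)^{-d}.
$$

This is at most $1/m$ when $d\ge Cm\ln m$. Apply Lemma 1(b). □

### Proof of Theorem 2

Let $m=2^J$ be the least power of two that is at least $C_0\epsilon^{-1}M^2(\ln M)^3$. Since $\epsilon M^2\ge1$, we can fix the absolute constant $C_0$ so that

$$
m\ge8,\qquad \epsilon^2m\ge10\ln m,\qquad J\le C\ln M .
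$$

A *cell* is a square of the $m\times m$ grid. All dyadic intervals below are half-open and have length at least $1/m$. A *tile* is a product of two dyadic intervals. Tiles have $(J+1)^2$ shapes, and those of one shape partition the square. For a function $F$ and a set $R$, we write $F(R)=\int_RF$.

**Step 1: The labels.** Let $\Pi$ be the set of functions $\pi$ with $\|\pi\|\le30$ that are constant on the rectangles of a grid-aligned partition with at most $2M$ intervals on each axis, and whose values are powers of two in $[1/m,2m^2]$. Counting partitions and values gives $\ln|\Pi|\le CM^2\ln M$.

Give every tile $R$ an independent uniform label $\tau(R)\in[0,1)$. For a fixed shape, a fixed $\pi\in\Pi$, and a set $U\subset[0,1)$ of length $|U|$, define

$$
W(U)=\sum_{R:\ \tau(R)\in U}\min\{m\pi(R),1\},
$$

where the sum is over tiles of that shape. Since $e^x-1\le2x$ on $[0,1]$, we have $\mathbb E e^{W(U)}\le e^{60m|U|}$.

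There are at most $(2m)^{16M^2}$ unions of at most $16M^2$ dyadic intervals. By Markov's inequality and a union bound, there is a $t$ with $16M^2\le t\le CM^2\ln M$ such that, with probability at least $3/4$,

$$
W(U)\le60m|U|+t \tag{A.3}
$$

for all these unions, all shapes, and all $\pi\in\Pi$.

Let $X$ be the union of the cells with label below $\epsilon$. We also require the following property, together with its counterpart with rows and columns interchanged.

(∗) *If $a$ rows and $b\ge a$ columns meet in no cell of $X$, then $a\le\epsilon(m-b)$.*

Fix $1\le a\le b$ with $a>\epsilon(m-b)$. If $b\ge m/2$, there are at most $m^{a+m-b}\le m^{2a/\epsilon}$ choices of rows and columns. Each misses $X$ with probability at most $e^{-\epsilon am/2}\le m^{-5a/\epsilon}$. If $b<m/2$, then $a>\epsilon m/2$. There are at most $m^{2b}$ choices, and each misses $X$ with probability at most $e^{-\epsilon^2mb/2}\le m^{-5b}$. Summing over $a,b$ and both orientations, (∗) fails with probability at most $2/m$.

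We can therefore fix distinct labels for which (A.3) and (∗) both hold.

**Step 2: The space.** Fix a shape. At a point of the square, let $\tau$ be the label of the tile of that shape containing it. Let $(\xi,\zeta)$ be the position, relative to the lower left corner of that tile, of the center of the cell containing the point. Let $H$ be spanned by the constants and by:

- the functions $1_I(\tau)\tau^l$, $1_I(\tau)\tau^l\xi$, and $1_I(\tau)\tau^l\zeta$, for every shape, every dyadic interval $I$, and $0\le l\le240m|I|$;
- the functions $1_X\tau^l$ for $0\le l\le4m$, where $\tau$ is the cell label.

All of these are constant on cells, and

$$
\dim H\le Cm(J+1)^3\le C\epsilon^{-1}M^2(\ln M)^6.
$$

**Step 3: Moving the target to the grid.** Let $Q\in\mathcal Q_M$ and $\eta=\|c-Q\|$. If a grid interval contains a break point of $Q$ in its interior, make it a separate interval of the partition. This gives a grid-aligned partition with at most $2M$ intervals on each axis. Call its rectangles *blocks*.

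On the new strips, which have $c$-mass at most $2M/m$, replace $Q$ by $1/m$. On the remaining part of each $I_a\times J_b$, replace $Q$ by its values at cell centers. If that part is nonempty, then $|I_a|,|J_b|\ge1/m$, and the relative change is at most $1/(m|I_a|)+1/(m|J_b|)$. We have

$$
\sum_a\big|Q(I_a\times[0,1])-|I_a|\big|\le\eta,
$$

and similarly for columns. So this second change costs at most $2(\eta+M/m)$ in $L^1$. Finally, on any block where the minimum is below $1/m$, replace the function by $1/m$. This costs at most $e^2/m$.

We obtain a function $Q^*=e^\ell\ge1/m$ with

$$
\eta^*:=\|c-Q^*\|\le C(\eta+\epsilon).
$$

On each block, $\ell$ is an affine function of the cell center with oscillation at most 2.

We may assume that $\eta^*\le1$, since otherwise $\operatorname{dist}(c,\mathcal M(H))\le2\le2\eta^*$. Then $\|Q^*\|\le2$ and $Q^*\le2m^2$. On each block, let $\pi$ be the least power of two that is at least the maximum of $Q^*$. Then $Q^*\le\pi\le2e^2Q^*$, so $\pi\in\Pi$.

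**Step 4: Representing $\ell$ outside a small set.** A grid-aligned interval is a disjoint union of dyadic intervals, with at most two of each length. The blocks therefore split into tiles that partition the square, with at most $16M^2$ of each shape. Call these the *selected* tiles.

Fix a shape. Call a tile $R$ *heavy* if $\pi(R)\ge1/m$, and call a dyadic interval $I$ *crowded* if $W(I)>120m|I|$. The interval $[0,1)$ is not crowded. For each selected $R$, let $I_R$ be the shortest uncrowded dyadic interval containing $\tau(R)$. Put

$$
\psi_R(\tau)=1_{I_R}(\tau)\prod_{R'}\left(\frac{\tau-\tau(R')}{\tau(R)-\tau(R')}\right)^2,
$$

where the product is over the heavy tiles $R'\ne R$ of this shape with label in $I_R$. There are at most $W(I_R)\le120m|I_R|$ factors, so the degree is at most $240m|I_R|$.

Let $U$ be the union of the $I_R$. The maximal intervals among them are disjoint, and each either has length $1/m$ or has a crowded half. Choose one crowded half from each of the latter, and let $U'$ be their union. By (A.3),

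$$
120m|U'|\le W(U')\le60m|U'|+t .
$$

Hence $m|U|\le16M^2+t/30\le2t$. Applying (A.3) again gives $W(U)\le121t$. So the nonheavy tiles with label in $U$ have total $\pi$-mass at most $121t/m$. Let $Z$ be the union of these tiles over all shapes. Then

$$
\pi(Z)\le121t(J+1)^2/m\le C\epsilon .
$$

Let $\Lambda=\max\ell$, and let $\ell_R(\xi,\zeta)$ be the affine expression for $\ell$ on the selected tile $R$. Define

$$
h=\Lambda+\sum_{R\text{ selected}}\psi_R(\tau)\big(\ell_R(\xi,\zeta)-\Lambda\big)\in H,
$$

where each term uses the $\tau,\xi,\zeta$ belonging to the shape of $R$.

At every point, $\ell_R(\xi,\zeta)$ is a value that $\ell$ takes on $R$, so it is at most $\Lambda$. Also $\psi_R(\tau)\ge1_R$ everywhere. Equality holds outside $Z$, because there the tile containing the point either is heavy or has its label outside $U$. Hence $h\le\ell$, with equality outside $Z$, and

$$
\|c-e^h\|\le\eta^*+\pi(Z)\le C(\eta+\epsilon).
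$$

**Step 5: Restoring uniform marginals.** Every cell has $c$-mass at most $1/m$. Applying (A.3) to the cells, with $U=[0,\epsilon)$, gives

$$
c(X)\le W([0,\epsilon))/m+\|(c-\pi)_+\|\le60\epsilon+t/m+\eta^* .
$$

So $B=e^h1_{X^c}$ satisfies $\|c-B\|\le C(\eta+\epsilon)$. Let $B_1,B_2$ be its marginals. Put $a=1/\max(1,B_1)$, $b=1/\max(1,B_2)$, and $B_0=(1-\epsilon)a(u)b(v)B$. Then

$$
\|c-B_0\|\le3\|c-B\|+\epsilon .
$$

The marginals of $B_0$ fall short of 1 by amounts $r_i\in[\epsilon,1]$ on row $i$ and $r'_j\in[\epsilon,1]$ on column $j$. The two totals are equal.

We use the supply and demand theorem.⁽²⁰⁾ It gives a nonnegative matrix supported on $X$ with row sums $r_i$ and column sums $r'_j$, provided that

$$
\sum_{i\in S}r_i+\sum_{j\in S'}r'_j\le\sum_jr'_j
$$

whenever the rows in $S$ and the columns in $S'$ meet in no cell of $X$. If $|S|\le|S'|$, then (∗) gives

$$
\sum_{i\in S}r_i\le|S|\le\epsilon(m-|S'|)\le\sum_{j\notin S'}r'_j .
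$$

The other case is symmetric. So such matrices exist. They form a polytope defined by nonnegativity and $2m$ equations, and a vertex has at most $2m$ nonzero entries.

Let $Y$ be $m$ times such a vertex, regarded as a function on the square. Then $q=B_0+Y$ is a copula density. Since $\|Y\|=1-\|B_0\|\le\|c-B_0\|$, we have $\|c-q\|\le C(\eta+\epsilon)$.

It remains to show that $q$ lies in the closure of $\mathcal M(H)$. Let $\tau_1,\dots,\tau_d$, with $d\le2m$, be the labels of the cells where $Y>0$. By interpolation, choose a polynomial $P$ of degree below $d$ with $(1-\epsilon)ab\,e^{h+P(\tau)}=Y$ on these cells. Put

$$
A_\lambda=(1-\epsilon)ab\,\exp\Big(h+1_X\Big[P(\tau)-\lambda\prod_{l=1}^d(\tau-\tau_l)^2\Big]\Big).
$$

Then $\mathsf C(A_\lambda)\in\mathcal M(H)$. Moreover, $A_\lambda=q$ wherever $q>0$, and $A_\lambda\to0$ on the remaining cells as $\lambda\to\infty$. Lemma 1(a) gives $\|q-\mathsf C(A_\lambda)\|^2\le2\ln\|A_\lambda\|\to0$. □

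### Proof of Theorem 3

By symmetry it is enough to treat shifts in $u$. Let $x(u)$ be the quantile function of $\hat\mu/w$, and put

$$
\hat\Gamma(x)=\hat p(x,\cdot)/\hat\mu(x),\qquad\Gamma(x)=P(x,\cdot)/\|P(x,\cdot)\|.
$$

These are curves in $L^1[0,1]$. Changing variables in the second coordinate gives

$$
\|\hat c(u,\cdot)-\hat c(u',\cdot)\|=\|\hat\Gamma(x(u))-\hat\Gamma(x(u'))\|.
$$

By (A.2),

$$
w\int_0^1\|\hat\Gamma(x(u))-\Gamma(x(u))\|\,du=\int_0^1\hat\mu(x)\|\hat\Gamma(x)-\Gamma(x)\|\,dx\le2\|\hat p-P\|.
$$

So, for any integrable $P$,

$$
w\int_0^{1-t}\|\hat c(u+t,\cdot)-\hat c(u,\cdot)\|\,du\le4\|\hat p-P\|+w\int_0^{1-t}\|\Gamma(x(u+t))-\Gamma(x(u))\|\,du. \tag{A.4}
$$

As $x(u)$ is monotone, the last integral is at most $t$ times the total variation of $\Gamma$. We show that this variation is at most $C_rM$.

On each of the $M$ intervals, $P(x)=P(x,\cdot)$ is a polynomial curve in a subspace of dimension at most $r+1$. Unless it vanishes identically, it has at most $r$ zeros. By John's ellipsoid theorem, the subspace has a Euclidean norm $|\cdot|$ within a factor $\sqrt{r+1}$ of $\|\cdot\|$.

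In an orthonormal basis, each coordinate of $P/|P|$ lies in $[-1,1]$. Away from the zeros, its derivative is a polynomial of degree at most $3r$ divided by $|P|^3$. It therefore has at most $4r+1$ monotone pieces, and its variation is bounded in terms of $r$. By (A.2), the same is true of $\Gamma$. The jumps between consecutive intervals add at most $2M$. □

### Proof of Theorem 4

Put $\epsilon=M^{-s}$. Adding $\epsilon$ to $p$, we may assume that $p\ge\epsilon$. Let $\mu,\nu$ be the marginals of $p$. Let $w_{ab}$ be the mass of $p$ on cell $(a,b)$ of the $M\times M$ grid, with row sums $w_{a\cdot}$ and column sums $w_{\cdot b}$.

Rescale each grid interval to $[-1/2,1/2]$. Let $p_{ab},\mu_a,\nu_b$ be the restrictions of $p,\mu,\nu$, normalized to be probability densities in the rescaled coordinates $x,y$. If $s\le1$, put $A_{ab}=B_{ab}=0$. Otherwise let $(A_{ab},B_{ab})$ be the gradient of $p$ at the cell center, in the original coordinates, divided by $M^3w_{ab}$. Taylor's theorem gives, uniformly on the cell,

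$$
p_{ab}=1+A_{ab}x+B_{ab}y+O\big(\epsilon/(M^2w_{ab})\big).
$$

Integrating out one variable and averaging,

$$
\mu_a=1+A_ax+O\big(\epsilon/(Mw_{a\cdot})\big),\qquad\nu_b=1+B_by+O\big(\epsilon/(Mw_{\cdot b})\big),
$$

where $A_a=\sum_bw_{ab}A_{ab}/w_{a\cdot}$ and $B_b=\sum_aw_{ab}B_{ab}/w_{\cdot b}$. Define

$$
\theta_{ab}=A_{ab}^2+B_{ab}^2+A_a^2+B_b^2+\frac{\epsilon}{M^2w_{ab}}+\frac{\epsilon}{Mw_{a\cdot}}+\frac{\epsilon}{Mw_{\cdot b}} .
$$

Let $\xi_a+1/2$ and $\zeta_b+1/2$ be the distribution functions of $\mu_a$ and $\nu_b$.

If $\theta_{ab}\le1/4$, take $\alpha_{ab}=A_{ab}-A_a$ and $\beta_{ab}=B_{ab}-B_b$. Both lie in $[-1,1]$. We have $\xi_a=x+O(\sqrt{\theta_{ab}})$ and $\zeta_b=y+O(\sqrt{\theta_{ab}})$, so expanding the exponential gives

$$
\big\|p_{ab}-\mu_a\nu_b\exp(\alpha_{ab}\xi_a+\beta_{ab}\zeta_b)\big\|\le C\theta_{ab}. \tag{A.5}
$$

If $\theta_{ab}>1/4$, take $\alpha_{ab}=\beta_{ab}=0$. Then (A.5) holds because its left side is at most 2. By Jensen's inequality,

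$$
\sum_{a,b}w_{ab}\theta_{ab}\le3\epsilon+2\sum_{a,b}w_{ab}(A_{ab}^2+B_{ab}^2). \tag{A.6}
$$

For $1<s\le2$, we bound the last sum by an argument of Glaeser's type.⁽²¹⁾ Consider a cell center whose first coordinate has distance $d$ from $\{0,1\}$. Nonnegativity of $p$ and Taylor's theorem give, at that point,

$$
|\partial_1p|\le p/t+Ct^{s-1},\qquad0<t\le d .
$$

If $p^{1/s}\le d$, take $t=p^{1/s}$. This gives $(\partial_1p)^2/p\le Cp^{1-2/s}\le C\epsilon M^2$. Otherwise take $t=d$. This gives $|\partial_1p|\le Cp/d$, and hence $(\partial_1p)^2/p\le C/d$, because $\partial_1p$ is bounded.

The value of $p$ at the center is at most $M^2w_{ab}+C\epsilon\le CM^2w_{ab}$. Therefore

$$
w_{ab}A_{ab}^2\le CM^{-4}(\epsilon M^2+1/d).
$$

The sum over all cells is at most $C(\epsilon+M^{-2}\ln M)$, and the same holds for $B_{ab}$. So (A.6) is at most $C\epsilon\ln M$.

Now replace $\mu_a,\nu_b,\xi_a,\zeta_b$ in (A.5) by the corresponding objects $\hat\mu_a,\hat\nu_b,\hat\xi_a,\hat\zeta_b$ for $\hat p$. We have $\|\xi_a-\hat\xi_a\|_\infty\le\|\mu_a-\hat\mu_a\|$, and similarly for $\zeta_b$. The replacement thus changes the left side by at most $C(\|\mu_a-\hat\mu_a\|+\|\nu_b-\hat\nu_b\|)$. By (A.2),

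$$
\sum_aw_{a\cdot}\|\mu_a-\hat\mu_a\|\le2\|\mu-\hat\mu\|\le2\|p-\hat p\|,
$$

and similarly for columns.

Consider the measure with density $w_{ab}\hat\mu_a\hat\nu_b\exp(\alpha_{ab}\hat\xi_a+\beta_{ab}\hat\zeta_b)$ in the rescaled coordinates of each cell. We have shown that it is within $C(\|p-\hat p\|+\epsilon\ln M)$ of $\hat p$ in $L^1$. Divide both by $w$, and transform by the marginal distribution functions of $\hat p/w$. This transformation preserves $L^1$ distances. It takes $\hat p/w$ to $\hat c$, makes $\hat\mu_a,\hat\nu_b$ uniform, and makes $\hat\xi_a,\hat\zeta_b$ affine. So it takes the other measure to a member of $\mathcal Q_M$. □

### Proof of Lemma 2

For $s\le1$, use (A.4) with $P=p$. By (A.2), the curve $\Gamma$ is $s$-Hölder with constant $2L/\delta$. We have $\int_0^{1-t}(x(u+t)-x(u))\,du\le t$, so Jensen's inequality gives

$$
w\,\omega(\hat c,t)\le4\|p-\hat p\|+Cwt^s.
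$$

Now apply Theorem 1.

For $s>1$, let $c$ be the copula density of $p_0=p/\|p\|$. The marginals of $p_0$ are bounded below and have bounded $C^s$ norms, so their quantile functions have bounded $C^{s+1}$ norms. Hence $\|\ln c\|_{C^s}\le C$. Jackson's theorem⁽²²⁾ gives $h\in\mathcal P_m$ with $\|\ln c-h\|_\infty\le Cm^{-s}$. By Lemma 1(b), $\operatorname{dist}(c,\mathcal M(H))\le Cm^{-s}$.

Let $p_1$ be the density with copula $c$ and with the marginals of $\hat p/w$. The function $c$ is bounded and Lipschitz, and distribution functions differ by at most the $L^1$ distance between their densities. So $\|p_1-p_0\|\le C\|\hat p/w-p_0\|$. By (A.2),

$$
w\|\hat c-c\|=w\|\hat p/w-p_1\|\le C\|p-\hat p\|. \qquad\square
$$

### Proof of Lemma 3

We construct $g$ tree by tree, and write $\Delta_A=\|f_A-g_A\|$. Fix an edge $(i,j\mid D)$ and a value $z$ outside a null set. Let $\mu,\nu$ be the marginals of $p=f_{ijD}(\cdot,\cdot,z)$. Put $\hat\mu=g_{iD}(\cdot,z)$ and $\hat\nu=g_{jD}(\cdot,z)$. These are positive and have the same mass $w=g_D(z)$.

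Define

$$
p_0(x,y)=\min\{1,\hat\mu(x)/\mu(x)\}\,\min\{1,\hat\nu(y)/\nu(y)\}\,p(x,y),
$$

where a factor is 1 if its denominator vanishes. Then

$$
\|p-p_0\|\le\|(\mu-\hat\mu)_+\|+\|(\nu-\hat\nu)_+\|.
$$

The marginals of $p_0$ fall short of $\hat\mu,\hat\nu$ by nonnegative functions $r_1,r_2$. Their common mass is

$$
w-\|p_0\|\le\|(\hat\mu-\mu)_+\|+\|p-p_0\|.
$$

Put $\hat p=p_0+r_1(x)r_2(y)/\|r_1\|$, omitting the last term if $\|r_1\|=0$. This function has marginals $\hat\mu,\hat\nu$, and

$$
\|p-\hat p\|\le2\big(\|\mu-\hat\mu\|+\|\nu-\hat\nu\|\big).
$$

Let $\Phi(z,q)$ be the $L^1$ distance between $p$ and the slice in Equation (1) obtained with the copula density $q$. A change of variables gives $\Phi(z,q)\le\|p-\hat p\|+w\|\hat c-q\|$. By (3),

$$
\inf_{q\in\mathcal M}\Phi(z,q)\le(2K+2)\big(\|\mu-\hat\mu\|+\|\nu-\hat\nu\|\big)+\gamma_e(z)+\gamma g_D(z).
$$

The function $\Phi$ is measurable in $z$, continuous in $q\in L^1$, and bounded by the integrable function $f_D+g_D$. Take a dense sequence $q_1,q_2,\dots$ in $\mathcal M$. By dominated convergence, $\int\min_{l\le N}\Phi(z,q_l)\,dz$ tends to $\int\inf_q\Phi(z,q)\,dz$.

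For fixed $N$, the first minimizing index is a measurable function of $z$ with finitely many values. Outside a set of arbitrarily small measure, it agrees with an index that is constant on the boxes of a finite grid. Since $f_D+g_D$ is integrable, we obtain a choice on finitely many bins with

$$
\Delta_{ijD}\le(2K+2)(\Delta_{iD}+\Delta_{jD})+2\gamma'.
$$

The univariate errors are zero. Induction gives

$$
\|f-g\|\le2\gamma'\sum_{l=0}^{n-2}(4K+4)^l\le(4K+4)^{n-1}\gamma'. \qquad\square
$$

### Proof of Lemma 4

Put $\gamma=10^{-6}$, $\kappa=\gamma\rho/T$, and $N=TM^2$. Suppose that $e(f_{t,\sigma},H)<\kappa/10$ for all $t,\sigma$.

**Step 1: Reduction to two variables.** Fix $t,\sigma$ and a vine density within $\kappa/10$ of $f_{t,\sigma}$. Integrate out all variables except $x,y,z$. For some $z\in[0,1/10]$, the slice $g(x,y)$ is a probability density with $\|g-p_{t,\sigma}\|\le\kappa$, with positive marginals $g_1,g_2$, and with copula density $q=q_{t,\sigma}\in\mathcal M(H)$. Let $G_1,G_2$ be its marginal distribution functions, and put

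$$
\tilde q_{t,\sigma}(u,v)=1+\rho S_\sigma\big(G_1^{-1}(u),G_2^{-1}(v)\big).
$$

Since $\|g_1-\mu_t\|\le\kappa$ and $\|g_2-1\|\le\kappa$,

$$
\|q-\tilde q\|=\|g-g_1g_2(1+\rho S_\sigma)\|\le4\kappa .
$$

As $\tilde q\ge1/2$, we have $\min\{|\ln q-\ln\tilde q|,1\}\le4|q-\tilde q|$. Therefore

$$
\int\min\{|\ln q-\ln\tilde q|,1\}\le16\kappa. \tag{A.7}
$$

Since $\kappa<1/(3T)$, the map $G_1$ sends $[1/3,2/3]$ into the window $[t/T,(t+1)/T]$. So $\ln\tilde q$ vanishes for $u$ outside that window.

**Step 2: Recording the positions of the bumps.** We have $S_\sigma=\sigma_{ij}$ on a rectangle $I_i\times J_j$, where $I_i$ has $\mu_t$-mass $1/(12MT)$ and $J_j$ has length $1/(4M)$. Divide the $u$ axis into $48MT$ equal intervals and the $v$ axis into $16M$. This gives $768N$ cells.

Call $i$ *good* if $G_1(I_i)$ has length at least $1/(24MT)$. Call $j$ *good* if $G_2(J_j)$ has length at least $1/(8M)$. At most $24MT\kappa$ indices $i$ and $8M\kappa$ indices $j$ are not good. Together this is at most $16\gamma M$.

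For each good index, choose a grid interval contained in its image interval. Call the two resulting partial maps the *record* of $(t,\sigma)$. Each map is strictly increasing, so it is determined by its domain and range. The window contains $48M$ grid intervals. For each $t$ there are therefore at most

$$
2^{M}\cdot2^{48M}\cdot2^{M}\cdot2^{16M}=2^{66M}
$$

records. A record assigns to each good pair $(i,j)$ a cell on which $\ln\tilde q=\ln(1+\rho\sigma_{ij})$. This number has sign $\sigma_{ij}$ and absolute value at least $\rho/2$.

**Step 3: Adding the windows.** For an array $\boldsymbol\sigma=(\sigma^0,\dots,\sigma^{T-1})$ of $N$ signs, put

$$
\Psi=\sum_t\ln q_{t,\sigma^t},\qquad\tilde\Psi=\sum_t\ln\tilde q_{t,\sigma^t}.
$$

By Equation (2), $\Psi$ is a member of $H$ plus a function of $u$ plus a function of $v$. By (A.7) and the subadditivity of $\min\{|\cdot|,1\}$, the set where $|\Psi-\tilde\Psi|\ge\rho/2$ has area at most $32T\kappa/\rho=32\gamma$.

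Sample one interior point from every cell, at a common uniformly random position within the cell. The expected number of sample points in this set is at most $768N\cdot32\gamma\le N/40$. By Markov's inequality and averaging over arrays, we can fix the position so that at least $2^{N-1}$ arrays have at most $N/20$ such points.

For each array, form a vector in $\mathbb R^N$. Its $(t,i,j)$ entry is the sampled value of $\Psi$ in the assigned cell if $(i,j)$ is good for $(t,\sigma^t)$, and zero otherwise. The assigned cells are distinct, and only one term of $\tilde\Psi$ is nonzero at each of their sample points. At most $16\gamma N\le N/20$ triples have no assigned cell. So, for the $2^{N-1}$ arrays just found, the pattern of positive entries differs from that of $\boldsymbol\sigma$ in at most $N/10$ places.

**Step 4: Counting.** The sample is a product grid. The restriction of $H$ to it has dimension at most $N/20$. In the product case this holds because there are only $16M$ sampled values of $v$. The sampled functions $\Psi$ thus lie in a fixed space of dimension at most

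$$
N/20+48MT+16M\le N/10 .
$$

Once the $T$ records are fixed, the vectors of Step 3 lie in a fixed subspace of $\mathbb R^N$ of at most this dimension.

By Sauer's lemma,⁽²³⁾ a subspace of dimension $d$ has at most $\sum_{l\le d}\binom Nl$ patterns of positive entries. The binary entropy bound gives $\sum_{l\le N/10}\binom Nl\le2^{0.47N}$, which also bounds the number of ways to change at most $N/10$ signs. Counting records, patterns, and changes, we obtain

$$
2^{N-1}\le2^{66N/M}\cdot2^{0.47N}\cdot2^{0.47N}.
$$

This is false when $M\ge1280$ and $N\ge M^2$. □

## REFERENCES

1. Joe H. *Multivariate Models and Dependence Concepts*. London: Chapman & Hall, 1997.
2. Bedford T, Cooke RM. Probability density decomposition for conditionally dependent random variables modeled by vines. *Annals of Mathematics and Artificial Intelligence*, 2001; 32:245–268.
3. Bedford T, Cooke RM. Vines—A new graphical model for dependent random variables. *Annals of Statistics*, 2002; 30:1031–1068.
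4. Bedford T, Daneshkhah A, Wilson KJ. Approximate uncertainty modeling in risk analysis with vine copulas. *Risk Analysis*, 2016; 36:792–815.
5. Daneshkhah A, Parham GA, Chatrabgoun O, Jokar M. Approximation multivariate distribution with pair copula using the orthonormal polynomial and Legendre multiwavelets basis functions. arXiv:1210.7485, 2012.
6. Schellhase C, Spanhel F. Estimating non-simplified vine copulas using penalized splines. *Statistics and Computing*, 2018; 28:387–409.
7. Kojadinovic I, Martini T. An iterated I-projection procedure for solving the generalized minimum information checkerboard copula problem. arXiv:2509.02829, 2025.
8. Barron AR, Sheu CH. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 1991; 19:1347–1369.
9. Nagler T, Czado C. Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. *Journal of Multivariate Analysis*, 2016; 151:69–89.
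10. Gelissen GMJ, Yuan F. Data-driven dynamic portfolio selection with vine copula simulation and reinforcement learning. arXiv:2610.20037, 2026.
11. Mroz T, Fuchs S, Trutschnig W. How simplifying and flexible is the simplifying assumption in pair-copula constructions—Analytic answers in dimension three and a glimpse beyond. *Electronic Journal of Statistics*, 2021; 15:1951–1992.
12. Sinkhorn R, Knopp P. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics*, 1967; 21:343–348.
13. Borwein J, Lewis A, Nussbaum R. Entropy minimization, DAD problems, and doubly stochastic kernels. *Journal of Functional Analysis*, 1994; 123:264–307.
14. Csiszár I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975; 3:146–158.
15. Gale D. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 1963; 7:225–232.
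16. Pagh A, Pagh R, Ružić M. Linear probing with constant independence. *SIAM Journal on Computing*, 2009; 39:1107–1120.
17. Altschuler J, Weed J, Rigollet P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems*, 2017; 30.
18. Maiorov V, Ratsaby J. On the degree of approximation by manifolds of finite pseudo-dimension. *Constructive Approximation*, 1999; 15:291–300.
19. Malykhin YV. Widths and rigidity. *Sbornik: Mathematics*, 2024; 215:543–571.
20. Gale D. A theorem on flows in networks. *Pacific Journal of Mathematics*, 1957; 7:1073–1082.
21. Glaeser G. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 1963; 13:203–210.
22. Timan AF. *Theory of Approximation of Functions of a Real Variable*. Oxford: Pergamon Press, 1963.
23. Sauer N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972; 13:145–147.
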